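# Local Limits of Quantile Processes and Their Rearrangements under General Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** With $m$ regressors and $n$ observations, fitted quantile curves fail to be monotone at level spacings of order $m/n$, a scale that first-order theory does not resolve. We determine the law of the quantile regression process on this scale for deterministic designs satisfying a delocalization condition. The ratio $m/n$ may vanish arbitrarily slowly, the responses may be heteroscedastic, and the model may be misspecified. At most design points the process is asymptotically Gaussian with stationary increments, and the increment variances solve an explicit nonlinear system built from the hat matrix. As applications we obtain the limiting proportion of quantile crossings and the limit law of the correction made by monotone rearrangement, whose exact order is $m/n$. The proofs rest on restarting the quantile process from a dual solution and on leave-one-out representations that use no randomness in the design.

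**MSC 2010 subject classifications:** Primary 62G20, 62G08, 62E20.
**Keywords and phrases:** Quantile crossing, Quantile regression process, Rearrangement, Series estimation.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) estimates a conditional distribution one level at a time. The fitted curve $\tau\mapsto\widehat Q(x;\tau)$ need not be increasing (Bassett and Koenker, 1982), and it is commonly repaired by rearrangement (Dette and Volgushev, 2008; Chernozhukov et al., 2010). For series models
$$Q(x;\tau)\approx \mathbf Z(x)^\top\gamma_n(\tau),\qquad \mathbf Z(x)\in\mathbb R^m, \tag{1.1}$$
Chao, Volgushev and Cheng (2017) proved weak convergence of the quantile regression process (QRP) with growing $m$. They deduced that the raw and rearranged curves have the same limit. When $\|\mathbf Z\|^2\asymp m$, their general theorem requires $m^4(\log n)^3=o(n)$.

On the scale of that limit the estimated curve looks monotone. The limit therefore does not say how often fitted quantiles cross, or how far rearrangement moves them. Both questions concern increments of size $m/n$, which is below the remainders in the Bahadur representations of Chao et al. (2017), Belloni et al. (2019) and Cattaneo et al. (2024). Between levels this close, about as many observations change sides as are interpolated, so the interpolated observations cannot be discarded.

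Our results, and their relation to earlier work, are as follows.

1. **A limit theorem for fixed designs.** Theorem 2.3 gives the law of the increments of the QRP at spacings $sm/n$. It depends on the design and on the response distributions through the system (2.3). Increment variances are of order $|s|$ for large $s$ and $|s|^{4/3}$ for small $s$. Linear models with dependent regressors, additive models with many components and polynomial series in many variables are covered.

2. **Crossing and rearrangement.** Corollary 3.1 identifies the proportion of design points at which two fitted quantiles cross. Theorem 3.2 gives the limit law of the difference between the rearranged and raw curves. The delta method shows only that this difference is negligible.

3. **Comparison with fixed dimension.** For fixed $m$, Neocleous and Portnoy (2008) proved monotonicity on sufficiently coarse grids. Portnoy (2012) obtained normal approximations for increments at spacings $n^{-b}$, $b<1$. Knight (2008) studied the interpolated observations, and announced a limit for spacings $s/n$ involving a Poisson process in a seminar abstract, *Regression quantile spacings*.

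4. **Comparison with proportional asymptotics.** Fixed-point descriptions of M-estimators are known for $m\asymp n$ and random designs with Gaussian or independent entries (El Karoui et al., 2013; Donoho and Montanari, 2016; El Karoui, 2018; see Gibbs et al., 2025, for quantile regression). We borrow the leave-one-observation-out expansion from El Karoui and coauthors. In our setting all the randomness comes from the responses, which decide which design points lie near the fit.

The convergence is finite-dimensional and holds on average over design points. We do not prove tightness in $\ell^\infty$. Bases with local support are excluded, and the results can fail for them (Remark 2.4).

Section 2 states the limit theorem and Section 3 its applications. Section 4 presents the representations behind them. Proofs are in the appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $d_{BL}(X,Y)$ the bounded Lipschitz distance between the laws of $X$ and $Y$. The variable $\zeta$ is standard normal with distribution function $\Phi$. Put
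$$N:=\min(m,n/m),\qquad \nu(s):=\min(|s|,|s|^{4/3}).$$
Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

## 2. Weak Convergence Results

### 2.1. General Series Estimator

Let $\mathbf Z_1,\dots,\mathbf Z_n\in\mathbb R^m$ be deterministic with mean $\bar{\mathbf Z}$. Let $Y_1,\dots,Y_n$ be independent with densities $p_i$. All of these may depend on $n$. For $\tau\in\mathcal T=[\tau_L,\tau_U]\subset(0,1)$ let
$$\widehat\gamma(\tau):=\operatorname*{argmin}_b\sum_i\rho_\tau(Y_i-\mathbf Z_i^\top b),\qquad \rho_\tau(u)=(\tau-\mathbf 1\{u\le0\})u, \tag{2.1}$$
taking the minimizer of least norm in case of ties. Let $\gamma_n(\tau)$ solve $\sum_i\mathbf Z_i\{P(Y_i\le \mathbf Z_i^\top\gamma)-\tau\}=0$. Write $\widehat Q_i=\mathbf Z_i^\top\widehat\gamma$, $Q_i=\mathbf Z_i^\top\gamma_n$ and
$$f_i(\tau):=p_i(Q_i(\tau)),\qquad J_m(\tau):=\frac1n\sum_if_i(\tau)\mathbf Z_i\mathbf Z_i^\top,\qquad q_i(\tau):=\mathbf Z_i^\top J_m(\tau)^{-1}\bar{\mathbf Z}.$$
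Implicit differentiation gives $q_i=Q_i'$. For a fixed $M$, assume:

(A1) The eigenvalues of $n^{-1}\sum_i\mathbf Z_i\mathbf Z_i^\top$ and the numbers $\|\mathbf Z_i\|^2/m$ lie in $[1/M,M]$.

(A2) Each $p_i$ is bounded by $M$ and is $M$-Lipschitz.

(A3) $f_i(\tau)\ge1/M$ and $1/M\le q_i(\tau)\le M$ for all $i$ and all $\tau\in\mathcal T$.

(D) $m\ge\log n$, $m/n\to0$ and $\log\Lambda_n=o(\log N)$, where
$$\Lambda_n:=\max_{|S|\le m}\Big\|\frac1m\sum_{i\in S}\mathbf Z_i\mathbf Z_i^\top\Big\|.$$

If (1.1) is exact, then $q_i=1/f_i$ and the second half of (A3) is automatic. No bound on the approximation error is imposed. Condition (D) says that no $m$ observations dominate any direction.

**Example 2.1.** Conditions (A1) and (D) hold with probability tending to one for the following designs.

(a) The rows are independent and uniformly sub-Gaussian, $\mathbb E\mathbf Z_i\mathbf Z_i^\top$ has eigenvalues of order one, and all $\|\mathbf Z_i\|^2$ are of order $m$. A union bound over subsets and a net gives $\Lambda_n\le C\log(en/m)$. It then suffices that $m=o(n)$ and that $m$ exceeds every power of $\log n$. This includes additive models with many independent covariates and a fixed bounded basis for each.

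(b) The covariates are uniform on $[0,1]^d$, $\mathbf Z$ is an orthonormal basis of the polynomials up to a fixed total degree, and $n^c\le m\le n^{1-c}$. All moments of $u^\top\mathbf Z$ are bounded over unit vectors $u$ (Carbery and Wright, 2001). Theorem 2.1 of Guédon et al. (2017) then gives $\Lambda_n\le C_p(n/m)^{6/p}$ for every large fixed $p$.

From now on fix $\tau\in(\tau_L,\tau_U)$ and drop it from the notation. Define
$$\ell_i:=\frac{\mathbf Z_i^\top J_m^{-1}\mathbf Z_i}m,\qquad k_{ij}:=\frac{(\mathbf Z_i^\top J_m^{-1}\mathbf Z_j)^2}m,$$
so that $\ell_i\asymp1$ and $n^{-1}\sum_jf_jk_{ij}=\ell_i$. With $\langle x\rangle:=\min(1,x_+)$, let
$$\omega(d):=\int(\langle x+d\rangle-\langle x\rangle)^2dx=\begin{cases}d^2-|d|^3/3,&|d|\le1,\\ |d|-1/3,&|d|>1.\end{cases}\tag{2.2}$$
Set $v_i(0)=0$, and for $s\neq0$ consider the system
$$v_i(s)=\frac1n\sum_{j=1}^nf_j\,k_{ij}\,\ell_j\;\mathbb E\,\omega\Big(\frac{sq_j+\sqrt{v_j(s)}\,\zeta}{\ell_j}\Big),\qquad i=1,\dots,n. \tag{2.3}$$

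**Proposition 2.2.** *Under (A1)–(A3), the system (2.3) has a unique nonnegative solution, and $c\nu(s)\le v_i(s)\le C\nu(s)$. For each $i$ there is a continuous Gaussian process $\mathbb G_i$ on $\mathbb R$ with*
$$\mathbb G_i(0)=0,\qquad \mathbb E\,\mathbb G_i(s)=sq_i,\qquad \operatorname{var}\{\mathbb G_i(s)-\mathbb G_i(s')\}=v_i(s-s').$$

Our main result concerns the local process
$$\mathbb X_i(s):=\frac nm\Big\{\widehat Q_i\Big(\tau+\frac{sm}n\Big)-\widehat Q_i(\tau)\Big\}.$$

**Theorem 2.3.** *Suppose (A1)–(A3) and (D) hold. Fix $s_1,\dots,s_k\in\mathbb R$, and let $h_n>0$ satisfy $|\log h_n|=o(\log N)$, for instance $h_n=1$. Put*
$$\mathbf X_i:=\nu(h_n)^{-1/2}\big(\mathbb X_i(h_ns_a)-h_ns_aq_i\big)_{a\le k},$$
*and define $\mathbf G_i$ in the same way from $\mathbb G_i$. Then*
$$\frac1n\sum_id_{BL}(\mathbf X_i,\mathbf G_i)\to0. \tag{2.4}$$
*Moreover, for deterministic, uniformly bounded and uniformly Lipschitz functions $\phi_i$,*
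$$\frac1n\sum_i\{\phi_i(\mathbf X_i)-\mathbb E\phi_i(\mathbf G_i)\}\xrightarrow{P}0. \tag{2.5}$$

The proof is given in Section B.3.

**Remark 2.4.** Some condition like (D) is needed. Under (A1) one always has $\Lambda_n\le MN$. The indicator basis of $m$ equal groups has $\Lambda_n=N$. For that basis every $\widehat Q_i$ is monotone, so (2.4) fails.

### 2.2. Balanced Designs

The system becomes scalar when the errors are homoscedastic and the leverages are nearly equal.

**Corollary 2.5.** *In addition, let the model be linear with an intercept and i.i.d. errors, whose density at their $\tau$-quantile is $f$. Suppose $n^{-1}\sum_i|f\ell_i-1|\to0$. Then $n^{-1}\sum_i|v_i(s)-v_*(s)/f^2|\to0$ for each $s$, where*
$$v_*(s)=\mathbb E\,\omega\big(s+\sqrt{v_*(s)}\,\zeta\big).$$
*One has $v_*(s)\sim(9\pi/8)^{1/3}|s|^{4/3}$ as $s\to0$, and $v_*(s)=|s|-1/3+o(1)$ as $|s|\to\infty$.*

## 3. Applications of Weak Convergence Results

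Assume (A1)–(A3) and (D) throughout this section.

**Corollary 3.1** (Crossing). *Let $\tau_n=\tau+s_nm/n\in\mathcal T$, where $s_n>0$ and $(\log(1/s_n))_+=o(\log N)$. Then*
$$\frac1n\#\{i:\widehat Q_i(\tau_n)<\widehat Q_i(\tau)\}=\frac1n\sum_i\Phi\Big(-\frac{s_nq_i}{\sqrt{v_i(s_n)}}\Big)+o_P(1).$$
*In particular, this proportion vanishes if and only if $s_n\to\infty$.*

In the setting of Corollary 2.5, the limits for $s_n=1,2,5$ are approximately $0.14$, $0.07$ and $0.01$.

Next consider the distribution estimator and the rearranged curve studied by Chao et al. (2017, Section 4),
$$\widehat F_i(y):=\tau_L+\int_{\mathcal T}\mathbf 1\{\widehat Q_i(t)<y\}dt,\qquad \widehat Q_i^*(\tau):=\inf\{y:\widehat F_i(y)\ge\tau\}.$$
Their local versions and Gaussian counterparts are
$$\widehat O_i(x):=\frac nm\Big\{\widehat F_i\Big(\widehat Q_i(\tau)+\frac{xm}n\Big)-\tau\Big\},\qquad \widehat\Xi_i:=\frac nm\{\widehat Q_i^*(\tau)-\widehat Q_i(\tau)\},$$
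$$O_i(x):=\int_{\mathbb R}\big(\mathbf 1\{\mathbb G_i(s)<x\}-\mathbf 1\{s<0\}\big)ds,\qquad \Xi_i:=\inf\{x:O_i(x)\ge0\}.$$

**Theorem 3.2** (Rearrangement). *For every $x\in\mathbb R$,*
$$\frac1n\sum_id_{BL}\big(\widehat O_i(x),O_i(x)\big)\to0,\qquad \frac1n\sum_id_{BL}(\widehat\Xi_i,\Xi_i)\to0.$$
*The variables $\Xi_i$ are tight uniformly in $i$ and $n$, and $P(|\Xi_i|\ge1)\ge c$.*

Thus rearrangement moves a typical fitted quantile by an amount of exact order $m/n$. Both results are proved in Section B.4.

## 4. Leave-One-Out Representations

Assume (A1)–(A3) and (D), and change coordinates to $z_i=J_m^{-1/2}\mathbf Z_i$. Then $J_m=I$, $\ell_i=\|z_i\|^2/m$ and $q_i=z_i^\top\bar z$. Ties in (2.1) are now broken by another fixed Euclidean norm.

Let $L$ be any sequence with $L/\Lambda_n\to\infty$ and $\log L=o(\log N)$, and set
$$R:=L^{20},\qquad \eta:=R^{-3},\qquad K:=4M.$$
The letter $\varepsilon$ denotes a deterministic quantity bounded by $CN^{-c}$. In particular $R^C\varepsilon$ is again of this form. All statements are for large $n$.

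### 4.1. Restarting at a Lower Level

Let $\tau_0=\tau-Rm/n$. Choose a deterministic $\xi$ with $\|\xi\|\le1$ such that
$$\mathcal K:=\Big\{a\in[0,1]^n:\sum_i(a_i-\tau_0)z_i=\xi\Big\}$$
is nonempty and $\{z_i:0<a_i<1\}$ spans $\mathbb R^m$ for every $a\in\mathcal K$. Any small $\xi$ outside finitely many hyperplanes will do.

Let $b_0$ minimize $\sum_i\rho_{\tau_0}(Y_i-z_i^\top b)-\xi^\top b$. Let $a^0$ solve the dual problem, which is to minimize $\sum_ia_iY_i$ over $\mathcal K$. Define
$$\mathcal U:=\{i:a_i^0=0\},\qquad \mathcal F:=\sigma\big(a^0,(Y_i)_{i\notin\mathcal U}\big),\qquad r_i:=\frac nm(Y_i-z_i^\top b_0),$$
$$\mathcal I:=\{i\in\mathcal U:|z_i^\top b_0-Q_i|\le N^{-1/8}\},\qquad w_i:=\frac{f_i\mathbf 1\{i\in\mathcal I\}}{P(Y_i>Q_i)},\qquad \mu(g):=\frac1n\sum_iw_ig_i.$$
Write $P_0$ and $\mathbb E_0$ for probability and expectation given $\mathcal F$.

The independence in the next lemma comes from the product structure behind the finite-sample density of Koenker and Bassett (1978). It is akin to the strong Markov property of stopping sets.

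**Lemma 4.1.** *Given $\mathcal F$, the variables $r_i$, $i\in\mathcal U$, are independent. There is an event $\mathcal G\in\mathcal F$ with $P(\mathcal G)\to1$ on which:*

*(a) $|\mathcal U\setminus\mathcal I|\le\varepsilon m$ and $\|\mu(zz^\top)-I\|\le\varepsilon$;*

*(b) for $i\in\mathcal I$, the conditional density of $r_i$ is at most $Cm/n$, and it equals $(m/n)(w_i+O(\varepsilon))$ on $(0,2KN^{-1/8}n/m)$.*

*Moreover, for deterministic $|g_i|\le1$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big\|\frac1n\sum_i(w_i-f_i)g_iz_iz_i^\top\Big\|\Big]\le\varepsilon. \tag{4.1}$$

### 4.2. A Smoothed Local Problem

Put $\widehat\delta(s):=(n/m)\{\widehat\gamma(\tau+sm/n)-b_0\}$. Since $a^0\in\mathcal K$, this vector minimizes
$$\frac1m\sum_{i\in\mathcal U}(z_i^\top\delta-r_i)_++\frac1m\sum_{i\notin\mathcal U}(r_i-z_i^\top\delta)_+-t_s^\top\delta, \tag{4.2}$$
where
$$t_s:=(R+s)\bar z-\frac1m\Big(\xi+\sum_{0<a^0_i<1}(1-a_i^0)z_i\Big).$$

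Let $\psi$ be a smooth function that vanishes on $(-\infty,0]$, increases strictly on $[0,\eta]$ and equals $1-\eta$ on $[\eta,\infty)$, with $|\psi'|+|\psi''|\le C\eta^{-2}$. Let $\chi(r):=\langle KR+1-r\rangle$ and $\mathcal A:=\{i\in\mathcal I:r_i<KR+1\}$. For $|s|\le R/2$, define $\delta=\delta(s)$ by
$$\eta\delta+\frac1m\sum_iu_iz_i=t_s,\qquad u_i:=\mathbf 1\{i\in\mathcal I\}\,\chi(r_i)\,\psi(z_i^\top\delta-r_i). \tag{4.3}$$
This is the first-order condition of an $\eta$-strongly convex function. Define $u_i'$ like $u_i$, with $\psi'$ in place of $\psi$, and set
$$G:=\Big(\eta I+\frac1m\sum_iu_i'z_iz_i^\top\Big)^{-1}.$$

A superscript $(i)$ means that observation $i$ is deleted from (4.3). Let $d_i:=z_i^\top\delta^{(i)}$, and call $i$ *regular* if $R/(4M)\le d_i\le KR$. Let $\psi_i(x)$ be the solution $u$ of $u=\psi(x-\ell_iu)$. For two arrays, write $X_i\approx X_i'$ if $n^{-1}\sum_i\mathbb E_0|X_i-X'_i|\le\varepsilon$ on $\mathcal G$.

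**Theorem 4.2.** *Uniformly in $|s|\le R/2$, and for $\mathcal F$-measurable matrices $B$ with $\|B\|\le R^C$:*

*(a) $\mathbf 1\{i\text{ is not regular}\}\approx0$;*

*(b) $\sup_{r_i}\sqrt m\,\|\delta-\delta^{(i)}+u_iG^{(i)}z_i/m\|\approx0$;*

*(c) $z_i^\top GBz_i/m\approx z_i^\top Bz_i/m$;*

*(d) $\mathbf 1\{i\in\mathcal I\}\sup_{r_i}|u_i-\psi_i(d_i-r_i)|\approx0$.*

*The suprema are over $r_i>0$, with the other responses held fixed.*

The objective (4.2) has no strong convexity. The smoothing can nevertheless be removed.

**Theorem 4.3.** *On $\mathcal G$ there is an event $\mathcal E$ with $P_0(\mathcal E)\ge1-\varepsilon$ such that*
$$\sup_{|s|\le R/2}\mathbb E_0\big[\|\widehat\delta(s)-\delta(s)\|\mathbf 1_{\mathcal E}\big]\le CL^{-1/2}.$$

# APPENDIX A: Proofs for the Representations

**Additional notation.** $X\prec Y$ means $|X|\le CR^CY$. By (D), for every index set $S$, unit vector $u$ and $y\ge L$,
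$$\Big\|\sum_{i\in S}z_iz_i^\top\Big\|\le L\max(m,|S|),\qquad \#\{i:(z_i^\top u)^2>y\}\le mL/y. \tag{A.1}$$
Splitting at $(z_i^\top u)^2=L$ and using $\|z_i\|\le C\sqrt m$ gives
$$\frac1n\sum_i\big((z_i^\top u)^2-L\big)_+\le\frac{Lm}n,\qquad \frac1n\sum_i\Big|\frac{z_i^\top u}{\sqrt m}\Big|^p\le\frac\varepsilon m\quad(p=3,4). \tag{A.2}$$

### A.1. Proof of Lemma 4.1

We first show that, with probability tending to one,
$$\sup_{t\in\mathcal T}\|\widehat\gamma(t)-\gamma_n(t)\|\le LN^{-1/4},\qquad \|b_0-\gamma_n(\tau)\|\le2LN^{-1/4}. \tag{A.3}$$
The centered increments of $b\mapsto n^{-1}\sum_i\rho_t(Y_i-z_i^\top b)$ do not depend on $t$. By symmetrization and contraction, their supremum over a ball of bounded radius has mean $O(\sqrt{m/n})$.

For $\|d\|\le L^{-1/2}$, the expected excess loss at $\gamma_n(t)+d$ is at least $cn^{-1}\sum_i\min\{(z_i^\top d)^2,1\}\ge c\|d\|^2$, by (A2), (A3) and (A.2). Convexity now gives (A.3). The terms due to $\xi$ and to $\tau-\tau_0$ are of smaller order.

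Almost surely $a^0$ is a unique vertex of $\mathcal K$. By the choice of $\xi$, a vertex $a$ has exactly $m$ fractional coordinates, and the corresponding rows are linearly independent. Let $b$ interpolate those observations. By complementary slackness, $a$ is optimal exactly when $Y_i\ge z_i^\top b$ wherever $a_i=0$ and $Y_i\le z_i^\top b$ wherever $a_i=1$. In that case $b_0=b$.

Hence $b_0$ is $\mathcal F$-measurable. Given $\mathcal F$, the $Y_i$, $i\in\mathcal U$, are independent, with their laws truncated to $(z_i^\top b_0,\infty)$. Conditions (A2) and (A3) give $P(Y_i>Q_i)\ge c$, and (b) follows.

Let $\mathcal G_0$ be the second event in (A.3). On it, (A.1) shows that at most $\varepsilon m$ indices satisfy $|z_i^\top b_0-Q_i|>N^{-1/8}$.

Put $w_i^0=f_i\mathbf 1\{Y_i>Q_i\}/P(Y_i>Q_i)$. Then $w_i=w_i^0$ except at those indices and where $|Y_i-Q_i|\le N^{-1/8}$. By (A.1), replacing $w_i$ by $w_i^0$ in (4.1) costs $\varepsilon$. By (A.2), so does replacing $(z_i^\top u)^2$ by $\min\{(z_i^\top u)^2,L\}$ in the quadratic form.

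The variables $w_i^0-f_i$ are independent, bounded and centered. Contraction therefore bounds the expectation of the remaining supremum over $u$ by $C\sqrt{Lm/n}$. This proves (4.1) with $\mathcal G_0$ in place of $\mathcal G$. Markov's inequality with $g_i=1$ supplies $\mathcal G\subset\mathcal G_0$. $\square$

In the rest of Appendix A we work on $\mathcal G$. By (A.1), $\|t_s-(R+s)\bar z\|\le C\sqrt L$.

We have $P_0(i\in\mathcal A)\le CRm/n$, so $|\mathcal A|\le CRm$ outside an event of probability $e^{-Rm}\le n^{-R}$. All quantities attached to (4.3) are polynomially bounded in $n$, so that event can be ignored. Thus $\|m^{-1}\sum_{\mathcal A}z_iz_i^\top\|$, $\|G\|$ and $\|\delta\|$ are $\prec1$.

Let $X\geq 0$ be a quantity computed from (4.3). The event $\{i\notin\mathcal A\}$ is independent of $X^{(i)}$, and on it $X^{(i)}=X$. Therefore
$$\mathbb E_0X^{(i)}\le2\,\mathbb E_0X. \tag{A.4}$$

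### A.2. Localization and Concentration

**Lemma A.1.** *There is an event $\mathcal E$ with $P_0(\mathcal E)\ge1-\varepsilon$ on which*
$$\|\widehat\delta(s)-(R+s)\bar z\|\le C(R+s)L^{-4}\quad\text{for all }-R/2\le s\le N^{-1/8}n/m,$$
*and the same bound holds for $\delta(s)$, $|s|\le R/2$.*

**Proof.** Take $\varrho=2^jR\le2N^{-1/8}n/m$ with $j\ge0$, and $\sigma=\varrho L^{-4}$. Define
$$H(\delta)=\frac1m\sum_{i\in\mathcal I,\ r_i\le K\varrho}(z_i^\top\delta-r_i)_+\quad\text{on }\mathcal D=\{y\bar z+e:\varrho/2\le y\le2\varrho,\ \|e\|\le\sigma\}.$$
For $\delta\in\mathcal D$, (A.1) gives $0\le z_i^\top\delta\le K\varrho$ for all but $m$ indices. Lemma 4.1 and (A.1) then yield $\mathbb E_0H(\delta)=\|\delta\|^2/2+O(\varepsilon\varrho^2)$.

Let $W=\sup_{\mathcal D}|H-\mathbb E_0H|$. Contraction gives $\mathbb E_0W\le C\varrho^{3/2}=o(\sigma^2)$. The Efron–Stein inequality and (A.1) give
$$\operatorname{var}_0W\le\frac4{m^2}\,\mathbb E_0\sup_{\mathcal D}\sum_{i\in\mathcal I,\ r_i\le K\varrho}(z_i^\top\delta)^2\le\frac{CL\varrho^3}m.$$
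So $|H(\delta)-\|\delta\|^2/2|\le\sigma^2/8$ on $\mathcal D$, except with probability $CL^{17}/(m\varrho)$. These probabilities sum over $j$ to at most $1/m$.

Let $R+s\in[\varrho/2,2\varrho]$. The objective (4.2) is everywhere at least $H(\delta)-t_s^\top\delta$. At $(R+s)\bar z$ it exceeds this function by at most $\varepsilon\varrho$, because only $\mathcal U\setminus\mathcal I$ contributes to the difference. On the sphere of radius $\sigma$ around that point, it therefore exceeds its central value by at least
$$\sigma^2/4-C\sqrt L\sigma-\varepsilon\varrho\ge\sigma^2/8.$$
By convexity, every minimizer lies inside the sphere. For $\varrho=R$, the same two comparisons hold for the potential of (4.3), up to $O(\eta R^2)=o(1)$. $\square$

**Lemma A.2.** *Let $s_0,\dots,s_k\in[-R/2,R/2]$, $\delta_a=\delta(s_a)$ and $\bar G=\mathbb E_0G$.*

*(a) A function of $(\delta_a)_a$ with Lipschitz constant $\prec1$ has conditional variance $\prec1/m$.*

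*(b) $z_j^\top(G-\bar G)Bz_j/m\approx0$ for $B$ as in Theorem 4.2.*

*(c) Let $g_i$ be a function of $(z_i^\top\delta_a)_a$ whose size and Lipschitz constant are $\prec1$. Then $A=\mu(gzz^\top)$ satisfies $\mathbb E_0\|A-\mathbb E_0A\|_F^2\le\varepsilon m$.*

**Proof.** Let $\phi$ be Lipschitz in $(r_i)_{i\in\mathcal I}$ and constant in each $r_i$ on $[KR+1,\infty)$. Compare $\phi$ with its value at $r_i=KR+1$, use Cauchy–Schwarz and Lemma 4.1(b), and tensorize. This gives
$$\operatorname{var}_0\phi\le CR^2\,\mathbb E_0\sum_{i\in\mathcal A}(\partial_{r_i}\phi)^2.$$
Differentiating (4.3) shows that $\partial_{r_i}\delta$ is $Gz_i/m$ times a scalar $\prec1$. The Jacobian of $r\mapsto\delta$ thus has norm $\prec m^{-1/2}$, which proves (a).

It follows that the Jacobian of $r\mapsto(u_i')_{i\in\mathcal A}$ has norm $\prec1$. The squared gradient of $z_j^\top GBz_j/m$ is therefore
$$\prec\sum_{i\in\mathcal A}\{(z_j^\top Gz_i/m)^4+(z_j^\top B^\top Gz_i/m)^4\}.$$
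By (A.2), the average of this over $j$ is at most $\varepsilon$. This proves (b).

For (c), write
$$m^{-1}\mathbb E_0\|A-\mathbb E_0A\|_F^2=n^{-2}\sum_{i,j}w_iw_jk_{ij}\operatorname{cov}_0(g_i,g_j).$$
For each $i$, (A.1) gives $k_{ij}\le CL$ for all but $m$ indices $j$, and the exceptions contribute $\prec m/n$ in total. Also, with suitable signs, (a) gives
$$n^{-1}\sum_j|\operatorname{cov}_0(g_i,g_j)|=\operatorname{cov}_0\Big(g_i,n^{-1}\sum_j\pm g_j\Big)\prec m^{-1/2}.\qquad\square$$

### A.3. Proof of Theorem 4.2

Part (a) follows from Lemma A.1, (A.1) and (A.4).

**Step 1: proof of (b).** For $u\in[0,1]$, let $\delta^{(i)}[u]$ and $G^{(i)}[u]$ belong to the system without observation $i$ and with right side $t_s-uz_i/m$. Then
$$\delta=\delta^{(i)}[u_i],\qquad \partial_u\delta^{(i)}[u]=-G^{(i)}[u]z_i/m. \tag{A.5}$$
Put $\beta_i^4=\sum_{j\in\mathcal A\setminus\{i\}}(z_j^\top G^{(i)}z_i/m)^4$. By (A.2) and (A.4), $\beta_i^4\approx0$.

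By Taylor's formula, $\delta^{(i)}-uG^{(i)}z_i/m$ solves the system up to a residual of norm $\prec\beta_i^2/\sqrt m$. By strong convexity, its distance from $\delta^{(i)}[u]$ is also $\prec\beta_i^2/\sqrt m$. Hence $|z_j^\top(\delta^{(i)}[u]-\delta^{(i)})|\prec\beta_i$ for $j\in\mathcal A\setminus\{i\}$, and
$$\kappa_i:=\sup_u\|G^{(i)}[u]-G^{(i)}\|\prec\beta_i\approx0.$$
Integrating (A.5) proves (b).

**Step 2: an identity for $\bar G$.** Let $i\in\mathcal I$ be regular, and put $\lambda_i[u]=z_i^\top G^{(i)}[u]z_i/m$ and $\lambda_i=\lambda_i[0]$. If $r_i\ge d_i$, then $u_i=0$. If $r_i<d_i$, then $\chi(r_i)=1$, and (A.5) and the Sherman–Morrison formula give
$$\frac{du_i}{dr_i}=-\frac{u_i'}{1+u_i'\lambda_i[u_i]},\qquad u_i'z_i^\top G=-\frac{du_i}{dr_i}\,z_i^\top G^{(i)}[u_i].$$
Let $\bar u_i$ be the value of $u_i$ at $r_i=0$. Then
$$\int_0^\infty u_i'z_i^\top G\,dr_i=\int_0^{\bar u_i}z_i^\top G^{(i)}[u]\,du.$$

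Now take expectations in $I=\eta G+m^{-1}\sum_iz_iu_i'z_i^\top G$. Use Lemma 4.1(b), part (a), Step 1 and the inequality $\|n^{-1}\sum_iz_ie_i^\top\|_F^2\le Cn^{-1}\sum_i\|e_i\|^2$. The result is
$$I=\eta\bar G+\frac1n\sum_iw_iz_iz_i^\top\mathbb E_0[\bar u_iG^{(i)}]+E,\qquad\|E\|_F^2\le\varepsilon m. \tag{A.6}$$

**Step 3: $\bar u_i=1-\eta$ for most $i$.** If $i\in\mathcal I$ is regular and $\bar u_i<1-\eta$, then $z_i^\top\delta^{(i)}[\bar u_i]<\eta$. By (A.5),
$$\bar u_i\lambda_i+C\kappa_i\ge cR. \tag{A.7}$$
Lemma A.2(b) gives $\lambda_i\approx\bar\lambda_i:=z_i^\top\bar Gz_i/m$. Taking traces in (A.6) and using (A.7), we find $\mu(\min(\bar\lambda,R))\le C$.

Let $y=\operatorname{tr}\bar G/m$, so that $\mu(\bar\lambda)=y+O(\varepsilon)$. Applying (A.2) to the eigenvectors of $\bar G$ gives $(\bar\lambda_i-Ly)_+\approx0$. It follows that
$$\mu(\min(\bar\lambda,R))\ge\min(y,R/L)-\varepsilon.$$
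Thus $y\le C$ and $(\lambda_i-CL)_+\approx0$. Since $L=o(R)$, (A.7) now shows that $\mathbf 1\{i\in\mathcal I,\ \bar u_i\ne1-\eta\}\approx0$.

**Step 4: proof of (c) and (d).** We have $\|\mathbb E_0G^{(i)}-\bar G\|\prec m/n$. By Step 3, (A.6) becomes $I=\eta\bar G+(1-\eta)\mu(zz^\top)\bar G+E$, with a new $E$ of the same size. Hence $\|\bar G-I\|_F^2\le\varepsilon m$, and Lemma A.2(b) gives (c). In particular $\lambda_i\approx\ell_i$.

For regular $i\in\mathcal I$, (A.5) gives $u_i=\psi_i(d_i-r_i+e)$ with $|e|\le|\lambda_i-\ell_i|+C\kappa_i$. The function $\psi_i$ is $1/\ell_i$-Lipschitz, so (d) follows. $\square$

For later use, note that
$$|\psi_i(x)-\langle x/\ell_i\rangle|\le C\eta, \tag{A.8}$$
and that $\psi_i$ is nondecreasing, equal to $0$ for $x\le0$, and equal to $1-\eta$ for $x\ge\ell_i+\eta$.

### A.4. Proof of Theorem 4.3

We bound the number of observations separating the two fits from below and from above. Fix $s$ and put
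$$e=\widehat\delta-\delta,\qquad \Theta=\mathbb E_0[\|e\|\mathbf 1_{\mathcal E}],\qquad \widehat x_i=z_i^\top\widehat\delta-r_i,\qquad x_i=z_i^\top\delta-r_i,$$
$$D=\#\big\{i\in\mathcal I:r_i\le KR,\ \mathbf 1\{\widehat x_i\ge0\}\neq\mathbf 1\{x_i>0\}\big\}.$$

**Step 1: lower bound.** Fix all responses except $Y_i$, where $i\in\mathcal I$. If $\widehat x_i<0$, then by convexity $\widehat\delta$ is also the selected minimizer of (4.2) with the $i$-th term deleted. Conversely, that minimizer is selected in the full problem whenever its fitted value at $i$ is below $r_i$.

So there is a number $\widehat d_i\le\infty$, not depending on $r_i$, such that $\widehat x_i<0$ if and only if $r_i>\widehat d_i$. In that case $z_i^\top\widehat\delta=\widehat d_i$. The analogous statement holds for $\widehat x_i>0$, with the $i$-th term made linear. Hence
$$\mathbb E_0\#\{i\in\mathcal I:0<|\widehat x_i|<1/L\}\le Cm/L. \tag{A.9}$$

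Likewise, for $r_i\le KR$, we have $x_i>0$ if and only if $r_i<d_i$. Let $[\cdot]$ denote projection onto $[0,KR]$. Integrating over each $r_i$ gives
$$\mathbb E_0D\ge\frac{cm}n\sum_{i\in\mathcal I}\mathbb E_0\big|[\widehat d_i]-[d_i]\big|\ge\frac{cm}n\,\mathbb E_0\sum_{i\in\mathcal I\setminus\mathcal A}\big|[z_i^\top\widehat\delta]-[z_i^\top\delta]\big|.$$
On $\mathcal E$, all but $CRm$ indices of $\mathcal I$ lie outside $\mathcal A$, are unaffected by the projection, and satisfy $|z_i^\top e|\le\sqrt L\|e\|$. By Lemma 4.1(a) and (A.1), the sum of $(z_i^\top e)^2$ over these indices is at least $cn\|e\|^2$. Therefore
$$\mathbb E_0D\ge cm\Theta/\sqrt L. \tag{A.10}$$

**Step 2: comparison of the dual variables.** Let $a_i\in[0,1]$ be dual variables of (4.2), so that $a_i=\mathbf 1\{\widehat x_i>0\}$ when $\widehat x_i\neq0$. Put $\widetilde a_i=u_i/(1-\eta)$ on $\mathcal U$ and $\widetilde a_i=1$ off $\mathcal U$. The two first-order conditions give
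$$\frac1m\sum_i(a_i-\widetilde a_i)z_i=\frac{\eta(\delta-t_s)}{1-\eta}. \tag{A.11}$$

Let $S=(\mathcal U\setminus\mathcal I)\cup\{i:z_i^\top\delta\notin(0,KR)\}$. On $\mathcal E$, (A.1) gives $|S|\le CmL^{-7}$. So $S$ contributes a vector of norm at most $CL^{-3}$ to the left side of (A.11).

For $i\notin S$, we have $\widetilde a_i=\mathbf 1\{x_i>0\}$ unless $i\in\mathcal A$ and $0<x_i<\eta$. Thus
$$(a_i-\widetilde a_i)(\widehat x_i-x_i)\ge|a_i-\widetilde a_i||\widehat x_i|-\eta\mathbf 1\{i\in\mathcal A\}.$$
Taking the inner product of (A.11) with $e$ yields, on $\mathcal E$,
$$\frac1m\sum_{i\notin S}|a_i-\widetilde a_i||\widehat x_i|\le CL^{-3}(1+\|e\|).$$
Let $D'=\#\{i\in\mathcal I:|a_i-\widetilde a_i|\ge1/L,\ \widehat x_i\ne0\}$. The last display and (A.9) give
$$\mathbb E_0[D'\mathbf 1_{\mathcal E}]\le Cm(1+\Theta)/L.$$

**Step 3: upper bound.** Let $\mathcal C=\{i:1/L\le\widetilde a_i\le1-1/L\}$. An index counted by $D$ is of one of three kinds:

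- it is counted by $D'$;
- it has $0<\widetilde a_i<1/L$;
- it has $\widehat x_i=0$ and lies outside $\mathcal C$.

Almost surely at most $m$ indices have $\widehat x_i=0$, and at least $|\mathcal C|-D'$ of them lie in $\mathcal C$. So
$$D\le2D'+\#\{i:0<\widetilde a_i<1/L\}+m-|\mathcal C|.$$
Integrate over each $r_i$, using Theorem 4.2(a),(d), (A.8) and $\mu(\ell)=1+O(\varepsilon)$. The second term has mean at most $Cm/L$, and $\mathbb E_0|\mathcal C|\ge m(1-C/L)$. The complement of $\mathcal E$ contributes at most $\varepsilon m$, because $D$ and these two counts are bounded by $|\mathcal A|$.

Hence $\mathbb E_0D\le Cm(1+\Theta)/L$. Since $\Theta$ is finite, comparison with (A.10) gives $\Theta\le CL^{-1/2}$. $\square$

# APPENDIX B: Proofs for Process Convergence

### B.1. Proofs of Proposition 2.2 and Corollary 2.5

Let $\Omega_j(y)=\ell_j\mathbb E\omega(D_j/\ell_j)$, where $D_j=sq_j+\sqrt y\zeta$, and write (2.3) as $v=Tv$. Since $\omega''(d)=2(1-|d|)_+$ and $q_j\ge c$,
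$$0\le\ell_j\Omega_j'(y)=\mathbb E(1-|D_j|/\ell_j)_+\le1-c\min(1,|s|). \tag{B.1}$$
So $T$ is monotone, and it is a contraction for the norm $\sum_if_i|v_i|$. This gives existence and uniqueness.

Suppose $v_j(s-s')$ is the increment variance of a Gaussian process with mean $sq_j$. Then (2.2) exhibits $(Tv)_i(s-s')$ as a squared Hilbert space distance. Iterating from $v=0$ shows that the solution has this property too, so $\mathbb G_i$ exists.

Let $\varpi(d)=d^2-\omega(d)\asymp\min(d^2,|d|^3)$. For a constant $y$,
$$\Omega_j(\ell_jy)-y=s^2q_j^2/\ell_j-\ell_j\,\mathbb E\varpi\big((sq_j+\sqrt{\ell_jy}\,\zeta)/\ell_j\big). \tag{B.2}$$
If this has the same sign for all $j$, then so does $T(\ell y)-\ell y$, and monotonicity compares $v$ with $\ell y$.

- For $|s|\le1$ and $y=C|s|^{4/3}$, (B.2) is negative.
- For $|s|\ge1$ and $y=C|s|$ it is also negative, because $\omega(d)\le|d|$.
- For small $|s|$ and $y=c|s|^{4/3}$ it is positive.
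- For the remaining $s$, we have $v\ge T0\ge c|s|$.

Thus $v_i\asymp\nu$. Kolmogorov's criterion gives continuous paths.

In Corollary 2.5, the vector $(\ell_iv_*/f)_i$ solves (2.3) up to an error with vanishing average, so (B.1) applies. The scalar equation reads $\mathbb E\varpi(s+\sqrt{v_*}\zeta)=s^2$. With $\mathbb E|\zeta|^3=\sqrt{8/\pi}$, this gives the behavior at zero. The behavior at infinity follows from (2.2) and $v_*\le C|s|$. $\square$

### B.2. Gaussian Approximation for the Smoothed Problem

Let $s_0,\dots,s_k\in[-R/2,R/2]$ be at mutual distances at least $1/L$. Fix numbers $\alpha_a$ with $\sum_a\alpha_a=0$. A subscript $a$ refers to level $s_a$. Put
$$\Delta=\sum_a\alpha_a\delta_a,\qquad X_j=z_j^\top\Delta-q_j\sum_a\alpha_as_a,\qquad \sigma_j^2=-\frac12\sum_{a,b}\alpha_a\alpha_bv_j(s_a-s_b).$$
Note that $\sigma_j^2$ is the variance of $\sum_a\alpha_a\mathbb G_j(s_a)$.

**Lemma B.1.** *Let $\phi_j$ be deterministic functions such that $\phi_j'$, $\phi_j''$ and the Lipschitz constant of $\phi_j''$ are bounded by one. Then*
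$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac1n\sum_j\big|\mathbb E_0\phi_j(X_j)-\mathbb E\phi_j(\sigma_j\zeta)\big|\Big]\le CLR^{-2}.$$

**Proof.** We use Stein's method.

**Step 1: centering.** Let $U_i=\sum_a\alpha_au_{a,i}$, and let $\bar U_i$ be its conditional mean over $r_i$ alone. Then $\bar U_i\prec m/n$. By (4.3),
$$X_j=(1-\eta)z_j^\top\Delta-\frac1m\sum_iz_j^\top z_iU_i.$$
For $d\ge\ell_i+\eta$, the integral $\int_0^\infty\psi_i(d-r)dr$ equals $(1-\eta)d$ minus a constant. Since $\sum_a\alpha_a=0$, Theorem 4.2(a),(d) show that
$$e_i:=(n/m)\bar U_i-(1-\eta)w_iz_i^\top\Delta$$
satisfies $e_i^2\approx0$. Here the indices that are irregular or belong to $\mathcal A$ are controlled by (A.1). Thus $\mathbb E_0\|n^{-1}\sum_ie_iz_i\|^2\le\varepsilon$, and
$$X_j\approx-\frac1m\sum_iz_j^\top z_i(U_i-\bar U_i).$$

**Step 2: Stein's identity.** Let $g_j$, $g_j'$ and the Lipschitz constant of $g_j'$ be bounded by one. Since $X_j^{(i)}$ does not depend on $r_i$,
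$$\mathbb E_0X_jg_j(X_j)\approx-\mathbb E_0\sum_{i\in\mathcal A}\frac{z_j^\top z_i}m(U_i-\bar U_i)\{g_j(X_j)-g_j(X_j^{(i)})\}. \tag{B.3}$$
Here $X_j-X_j^{(i)}=z_j^\top(\Delta-\Delta^{(i)})$, and $\|\Delta-\Delta^{(i)}\|\prec m^{-1/2}$. For any vector $d$ with $\|d\|\prec m^{-1/2}$, (A1), (A.2) and Hölder's inequality give
$$\frac1n\sum_j\frac{|z_j^\top z_i|}m|z_j^\top d|\le\frac{C\|d\|}{\sqrt m},\qquad\frac1n\sum_j\frac{|z_j^\top z_i|}m|z_j^\top d|^2\le\frac\varepsilon m.$$
These bounds, Theorem 4.2(b),(d) and $P_0(i\in\mathcal A)\prec m/n$ justify three changes in (B.3):

- drop $\bar U_i$;
- replace the braces by $-g_j'(X_j^{(i)})\sum_a\alpha_au_{a,i}z_j^\top G_a^{(i)}z_i/m$;
- replace every $u_{a,i}$ by $\psi_i(d_{a,i}-r_i)$.

Now integrate over $r_i$ by Lemma 4.1(b). Then remove the superscripts $(i)$, which matter only on an event of probability $\prec m/n$. We obtain
$$\mathbb E_0X_jg_j(X_j)\approx\sum_a\alpha_a\mathbb E_0\big[g_j'(X_j)\,z_j^\top G_aA_az_j/m\big],$$
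where $A_a=\mu(h_azz^\top)$ and
$$h_{a,i}=\sum_b\alpha_b\int_0^{KR+1}\psi_i(z_i^\top\delta_a-r)\psi_i(z_i^\top\delta_b-r)\,dr.$$
By Lemma A.2(c) we may replace $A_a$ by its mean. By Theorem 4.2(c) we may then replace $G_a$ by $I$. Hence $\mathbb E_0X_jg_j(X_j)\approx V_j\mathbb E_0g_j'(X_j)$, with
$$V_j=\frac1n\sum_iw_ik_{ij}\,\mathbb E_0\int_0^{KR+1}\Big(\sum_a\alpha_a\psi_i(z_i^\top\delta_a-r)\Big)^2dr.$$

Choose $g_j(x)=\int_0^1\mathbb E\phi_j'\big(tx+\sqrt{(1-t^2)V_j}\,\zeta\big)dt$, where the expectation is over $\zeta$. This function has the required bounds and solves $xg_j-V_jg_j'=\phi_j-\mathbb E\phi_j(\sqrt{V_j}\zeta)$. Therefore
$$\mathbb E_0\phi_j(X_j)\approx\mathbb E_0\phi_j(\sqrt{V_j}\,\zeta). \tag{B.4}$$

**Step 3: the variance.** If $i\notin\mathcal A$ is regular at all levels, the integrand in $V_j$ vanishes outside $(0,KR+1)$. Extend the integral to $\mathbb R$ and use $\sum_a\alpha_a=0$, (2.2) and (A.8). This gives
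$$\frac1n\sum_j\Big|V_j+\frac12\sum_{a,b}\alpha_a\alpha_bV_j^{ab}\Big|\le C\eta R=CR^{-2}, \tag{B.5}$$
where
$$V_j^{ab}:=\frac1n\sum_iw_ik_{ij}\ell_i\,\mathbb E_0\,\omega\big(z_i^\top(\delta_a-\delta_b)/\ell_i\big).$$

Fix $a\ne b$ and put $s=s_a-s_b$. Let $T_w$ be $T$ with $w_i$ in place of $f_i$. Apply (B.4) and (B.5) to the contrast $\delta_a-\delta_b$, with $\phi_j(x)=c\ell_j\omega((sq_j+x)/\ell_j)$. This shows that $V^{ab}-T_wV^{ab}$ has average absolute value at most $CR^{-2}$.

By (4.1), $\mathbb E[\mathbf 1_{\mathcal G}\max_j|v(s)-T_wv(s)|_j]\le\varepsilon$. By (B.1) and Lemma 4.1(a), $T_w$ contracts the seminorm $\mu(|\cdot|)$ by the factor $1-c/L$. It is also $C$-Lipschitz from that seminorm to $n^{-1}\sum_j|\cdot|$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac1n\sum_j|V_j^{ab}-v_j(s)|\Big]\le CLR^{-2}.$$
Since $y\mapsto\mathbb E\phi_j(\sqrt y\zeta)$ is Lipschitz, (B.4) and (B.5) complete the proof. $\square$

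### B.3. Proof of Theorem 2.3

We may assume that $s_0=0,s_1,\dots,s_k$ are distinct. Choose $L=(\Lambda_n+h_n^4+h_n^{-4})\log N$, so that $\nu(h_n)^{-1/2}\le L^{1/6}$.

We have $\mathbb X_i(s)=z_i^\top\{\widehat\delta(s)-\widehat\delta(0)\}$. By Theorem 4.3 and (A1), replacing $\widehat\delta$ by $\delta$ changes $\mathbf X_i$ by $O(L^{-1/3})$ in mean on $\mathcal G\cap\mathcal E$, on average over $i$.

After this replacement, apply Lemma B.1 at the levels $h_ns_a$ to the sine and cosine of $\nu(h_n)^{-1/2}x$. Their first three derivatives are bounded by $L^{1/2}$. So the conditional characteristic function of $\mathbf X_i$ approaches that of $\mathbf G_i$ at each argument, in mean and on average over $i$.

The $\mathbf G_i$ have bounded covariances. Convolution with a small Gaussian, Fourier inversion and dominated convergence now give (2.4), both conditionally on $\mathcal F$ and unconditionally. Lemma A.2(a) then gives (2.5). $\square$

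### B.4. Proofs of Corollary 3.1 and Theorem 3.2

**Lemma B.2.** *There are $c_0>0$ and events $\mathcal G'$ with $P(\mathcal G')\to1$ such that $\pi(s):=n^{-1}\sum_iP(\mathbb X_i(s)/s<c_0,\ \mathcal G')$ satisfies*
$$\pi(s)\le\begin{cases}C\big(e^{-c|s|}+L^{-1/2}|s|^{-1}+LR^{-2}\big),&1\le|s|\le R/2,\\ CL^{-7}m/n,&|s|>R/2,\ \tau+sm/n\in\mathcal T.\end{cases}$$
*Consequently $\int_{|s|>S}\pi(s)ds\le Ce^{-cS}+o(1)$ for $S\ge1$.*

**Proof.** Reflecting the responses reduces the claim to $s>0$. Take $c_0=1/(4M)$, and let $\mathcal G'$ be the intersection of $\mathcal G$, $\mathcal E$ and the events in (A.3).

For $s\le R/2$, Theorem 4.3 and Markov's inequality show that the smoothing error exceeds $c_0s$ with average probability at most $CL^{-1/2}/s$. For the smoothed increment, apply Lemma B.1 to a smooth step that equals one below $-2c_0s$ and zero above $-c_0s$. Since $v_i(s)\le Cs$, this gives the first bound.

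For $s>R/2$, we have $\mathbb X_i(s)\ge s/M+z_i^\top e$, where $\|e\|\le CsL^{-4}$. This follows from Lemma A.1 when $s\le N^{-1/8}n/m$, and from (A.3) otherwise. By (A.1), at most $CmL^{-7}$ indices have $\mathbb X_i(s)<c_0s$.

The last claim follows by integration, since $L^{-1/2}\log R\to0$ and $L/R\to0$. $\square$

**Proof of Corollary 3.1.** By passing to subsequences, we may assume that $s_n$ is bounded or tends to infinity. In the first case apply (2.5) with $h_n=s_n$. The indicator can be approximated by Lipschitz functions because $v_i(s_n)\asymp\nu(s_n)$. In the second case both sides vanish, by Lemma B.2 and Proposition 2.2. $\square$

**Proof of Theorem 3.2.** A change of variables gives
$$\widehat O_i(x)=\int\big(\mathbf 1\{\mathbb X_i(s)<x\}-\mathbf 1\{s<0\}\big)ds,$$
over the $s$ with $\tau+sm/n\in\mathcal T$. Also $\widehat\Xi_i=\inf\{x:\widehat O_i(x)\ge0\}$.

By Lemma B.2, restricting the integral to $[-S,S]$ for large $S$ changes it by at most $Ce^{-cS}+o(1)$, in mean on $\mathcal G'$ and on average over $i$. The same holds for $O_i(x)$.

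The truncated integrals are bounded, and their moments are integrals of finite-dimensional probabilities. By (2.4), the lower bound on $v_i$ and dominated convergence, each moment approaches its Gaussian counterpart on average over $i$. Polynomial approximation, followed by $S\to\infty$, proves the first assertion.

Since $v_i(s)\le C|s|$, Gaussian chaining shows that two quantities are tight uniformly in $i$ and $n$: the $1/3$-Hölder norm of $\mathbb G_i$ on any compact interval, and $\sup_s|\mathbb G_i(s)-sq_i|/(1+|s|^{2/3})$. So $\Xi_i$ is uniformly tight.

Each path must also traverse the interval $[x,x+\beta]$. Hence for every $x$ and $\beta>0$ there is $\kappa>0$ such that $P\{O_i(x+\beta)-O_i(x)<\kappa\}\le\beta$. It follows that
$$P(\Xi_i<x)\le P\{O_i(x+\beta)\ge\kappa\}+\beta\le P(\widehat\Xi_i\le x+\beta)+\beta+o(1),$$
$$P(\widehat\Xi_i<x)\le P\{O_i(x)\ge-\kappa\}+o(1)\le P(\Xi_i\le x+\beta)+\beta+o(1),$$
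where the $o(1)$ terms vanish on average over $i$. Applying these bounds on a finite grid of $x$ and letting $\beta\to0$ proves the second assertion.

Finally, let $\mathbb G_i^*(t)=\inf\{x:O_i(x)\ge t\}$. By stationarity of the increments, $\mathbb G_i^*(t)-\mathbb G_i(t)$ has the law of $\Xi_i$ for every $t$. Since $\mathbb G_i^*$ is nondecreasing,
$$2P(|\Xi_i|\ge1)\ge P\{\mathbb G_i(1)\le-2\}\ge c.\qquad\square$$
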